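# Shortest Path Trees of Random Subgraphs in Subquadratic Expected Time after Preprocessing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study exact shortest paths from a fixed source in a random subgraph of a directed graph $G$, when $G$ and the distribution are available in advance. The graph is arbitrary, with $n$ vertices and positive integer lengths bounded by a polynomial in $n$. For minimum spanning trees and constant survival probability, Goemans and Vondrák showed that $O(n\log n)$ edges contain the solution with high probability. For shortest paths no such sparse set need exist, and a truly subquadratic algorithm for worst-case subgraphs would refute the online matrix-vector conjecture.

We show that random subgraphs can nevertheless be solved in truly subquadratic time. After polynomial preprocessing, a shortest path tree is found in expected time $\tilde O(n^{13/7})$ if the vertices survive independently with arbitrary probabilities. It is found in expected time $\tilde O(n^{19/10}p^{-2/5})$ if the arcs survive independently with probability at least $p$ and can be inspected in constant time. The answer is always correct. The main tool is an exchange lemma: the distances in one random instance give valid lower bounds on the distances to a given target in an independent instance, once an expected $O(\sqrt{n\log n})$ arcs are deleted.

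## 1 Introduction

A network usually outlives the conditions under which it is used. Routers fail and roads close, and routes have to be computed again each time. A dense network has $\Theta(n^2)$ links, while a tree of routes has only $n-1$. One would like to study the network once, and afterwards solve each instance without looking at most of it.

Goemans and Vondrák [7] asked when knowing the static part of such a repeated problem helps, and named shortest path queries as a leading example. They answered the question for minimum spanning trees. If vertices or edges survive independently with constant probability, a fixed *covering set* of $O(n\log n)$ edges contains the minimum spanning forest with high probability.

For shortest paths there are two obstacles. A covering set may need $\Omega(n^2/\log n)$ arcs (Lemma 5.1). Also, reachability in an arbitrary induced subgraph includes the multiplication of a Boolean matrix by a vector. The online matrix-vector (OMv) conjecture [9] asserts that this takes $n^{2-o(1)}$ time, even after polynomial preprocessing. We show that neither obstacle prevents a polynomial speed-up when failures are independent.

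Formally, we are given a directed graph $G=(V,E)$ on $n$ vertices and a source $s$. An *instance* $\ell$ assigns to each arc an independent random length in $\{1,\dots,U\}\cup\{\infty\}$, where $U=n^{O(1)}$ and $\infty$ denotes failure. Vertex failures are modeled by splitting vertices. During preprocessing we may draw sample instances. We then receive a new instance, in which any length can be read in constant time, and must find all distances $d(v)$ from $s$ and a shortest path tree. We use a RAM with words of $O(\log n)$ bits, and $\tilde O$ hides powers of $\log n$.

**Overview of results.** If the vertices other than $s$ survive independently, with arbitrary probabilities, we solve the new instance in expected time $\tilde O(n^{13/7})$ (Theorem 4.1). If the arc lengths are independent, and all but $O(n)$ arcs take their smallest possible value with probability at least $p$, the expected time is $\tilde O(n^{19/10}p^{-2/5})$ (Theorem 4.2). The second case covers random delays as well as failures, and both results hold for undirected graphs too.

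Expectations are over the samples and the new instance. Correctness does not depend on chance. Arbitrary sources are handled by preprocessing each one separately. Unless the OMv conjecture fails, the preprocessing has to depend on the distribution, even if all survival probabilities are $1/3$ or $2/3$ (Lemma 5.2). Our bounds improve on Dijkstra's algorithm only for dense graphs, and we do not know whether nearly linear time is possible.

The proofs compare two independent instances. Fix a target $j$, and let $d'$ denote distances in a sample. In that sample, every path from $x$ to $j$ has length at least $d'(j)-d'(x)$. A path that violates this bound in the new instance is a *shortcut*. The two instances may differ in a constant fraction of their arcs. Still, an expected $O(\sqrt{n\log n})$ arcs meet all shortcuts to $j$, from all vertices $x$ at once (Theorem 2.1). To prove this, we exchange the random choices of the two instances one at a time, in the reverse of Dijkstra's order. We refuse any exchange that would bring $j$ closer than it was in the sample. The procedure preserves measure, and this limits the number of refusals.

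The algorithm is Dijkstra's, except that settled vertices are grouped into *bundles*. All arcs from a bundle to $j$ are represented by one estimate obtained from the samples. If the estimate is too low, we open the bundle and inspect its members; this is rare by symmetry between the new instance and the samples. If it is too high, presorted lists reveal the arcs that beat it; these are few because they end shortcuts.

**Literature discussion.** The closest work is that of Vondrák [16], who extended covering sets to approximate distances in undirected graphs. For constant $p$ and integer stretch $c\ge3$, he obtains $\tilde O(n^{1+2/c})$ edges. Sparse subinstances have also been developed for approximate stochastic packing, see [6]. We know of no earlier $O(n^{2-\varepsilon})$ bound for our problem, even for directed reachability with survival probability $1/2$.

For worst-case Boolean matrix-vector products, Larsen and Williams [11] save a factor of $2^{\Omega(\sqrt{\log n})}$. Polynomial savings are known if only memory probes are counted [5, 11], or if the matrix is structured, see [1]. The recent work of Alman and Vassilevska Williams [4] affects hinted variants of OMv, but does not refute the conjecture itself. Counting short paths can remain hard on random or smoothed inputs [10, 12]. Nearly linear shortest path algorithms are known for complete graphs with suitably symmetric random lengths and sorted adjacency lists, see [17]. In our setting the graph and the distributions are adversarial.

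Our model is that of the self-improving algorithms of Ailon et al. [2], who treat sorting and Delaunay triangulations under product distributions. Other methods that learn from past instances need the solutions to lie in a small set of arcs [3], or a prediction to be accurate [14]. Differences of distances serve as lower bounds in the landmark method [8], and [11] reuses certificates from past queries. Our exchange lemma combines the resampling along a decision tree used in [13] with the rejection rule of a Metropolis chain.

## 2 Shortcuts between independent instances

In this section the arc lengths are independent, with finitely many possible values in $(0,\infty]$, and every vertex is at finite distance from $s$ in every instance. Fix a target $j\ne s$. Assume that $d(j)$ takes at most $K$ values, where $2\le K\le e^n$.

Given instances $\ell'$ and $\ell$, a *shortcut of $\ell$ relative to $\ell'$* is a path $P$ from some vertex $x$ to $j$ such that
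$$d'(x)+\ell(P)<d'(j).$$

We first express lengths by independent bits. Replace each arc $e$ by parallel *lanes*, one for every possible finite value $a$ of $\ell(e)$. This lane $f$ has length $w_f=a$, and is *open* independently with probability $\pi_f=Pr[\ell(e)=a\mid \ell(e)\ge a]$. The length of the shortest open lane, or $\infty$ if there is none, is distributed as $\ell(e)$. A *configuration* $\omega$ is the set of open lanes. Let $\Omega$ be the set of configurations of positive probability, and let $\mu$ be their distribution.

Consider the following form of Dijkstra's search on $\omega$. Initially only $s$ is settled. Among the unprobed lanes $f$ from a settled vertex $u$ to an unsettled vertex $v$, probe one that minimizes $d_\omega(u)+w_f$, breaking ties in a fixed order. If it is open, settle $v$ at this distance. Stop when all vertices are settled.

Let $f_1(\omega),\dots,f_{N(\omega)}(\omega)$ be the probed lanes. Exactly $n-1$ of them are open. Append the other lanes in a fixed order, to get an ordering $f_1(\omega),\dots,f_m(\omega)$ of all lanes. The states of $f_1,\dots,f_{t-1}$ determine both $f_t$ and whether $t\le N$.

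LEMMA 2.1 (exchange lemma). *Let $\mathcal D_\tau=\{\omega\in\Omega: d_\omega(j)\ge\tau\}$. There is a bijection $\Psi_\tau$ of $\mathcal D_\tau\times\Omega$ onto itself that preserves $\mu\times\mu$ and has the form*
$$\Psi_\tau(\omega',\omega)=(\alpha,\beta)=(\omega\setminus Z,\ \omega'\cup Z),$$
*where $Z\subseteq\omega\setminus\omega'$ depends on the pair. Moreover:*

*(i) $Z$ meets every path $P\subseteq\omega$ from a vertex $x$ to $j$ with $d_{\omega'}(x)+w(P)<\tau$.*

*(ii) Every lane of $Z$ is probed in the search on $\omega'$.*

*(iii) The lane $f_t(\omega')$, and whether $t\le N(\omega')$, are determined by $\alpha$ and the states in $\beta$ of $f_1(\omega'),\dots,f_{t-1}(\omega')$.*

*Proof.* Define a map $\sigma_t$ on $\mathcal D_\tau\times\Omega$ as follows. Given $(\gamma,\eta)$, exchange the states of the lane $f_t(\gamma)$ in $\gamma$ and $\eta$, unless this takes $\gamma$ out of $\mathcal D_\tau$. In that case the exchange is *refused* and nothing changes. Changing the state of $f_t(\gamma)$ does not change which lane comes $t$-th, so $\sigma_t$ is an involution. It also preserves $\mu(\gamma)\mu(\eta)$. Let $\Psi_\tau$ apply $\sigma_m,\sigma_{m-1},\dots,\sigma_1$, in this order.

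Start from $(\omega',\omega)$ and write $f_t=f_t(\omega')$. By downward induction, the lanes $f_1,\dots,f_t$ are untouched when $\sigma_t$ is applied, so $\sigma_t$ acts on $f_t$. Thus each lane is considered once. Let $Z$ be the set of refused lanes. Since $\mathcal D_\tau$ is down-monotone, a refused lane is closed in $\omega'$ and open in $\omega$. This gives the stated form of $\Psi_\tau$.

For $0\le t\le m$, let $\gamma_t$ agree with $\omega'$ on $f_1,\dots,f_t$ and with $\omega\setminus Z$ elsewhere. These are the successive first components, so they all belong to $\mathcal D_\tau$.

Suppose that a path $P$ as in (i) avoids $Z$. Let $y$ be the vertex of $P$ settled first in the search on $\omega'$, and suppose that probe $t$ settles it ($t=0$ if $y=s$). No lane of $P$ is among $f_1,\dots,f_t$, because a lane is probed only after its tail is settled. Hence $P$ is open in $\gamma_t$, and so is the path by which the search reached $y$. Since $d_{\omega'}(y)\le d_{\omega'}(x)$,
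$$d_{\gamma_t}(j)\le d_{\omega'}(y)+w(P)<\tau.$$
This contradiction proves (i).

For $t>N(\omega')$, the exchange leaves all probed lanes as they are in $\omega'$. It changes no distance and is not refused, which proves (ii).

Finally, the inverse of $\Psi_\tau$ applies $\sigma_1,\sigma_2,\dots$ to $(\alpha,\beta)$. Its first $t-1$ steps read $\beta$ only at $f_1,\dots,f_{t-1}$, and they recover the states of these lanes in $\omega'$. This proves (iii). ∎

Now let $\ell^1,\dots,\ell^T$ and $\ell$ be independent instances. Let $\kappa$ be the least number of arcs that meet every shortcut of $\ell$ relative to any of $\ell^1,\dots,\ell^T$.

THEOREM 2.1. *We have*
$$\mathbf E[\kappa]\le 2T\sqrt{n\ln K}.$$
*If at most $R$ arcs have non-constant length, and each of them takes two values, then also*
$$\mathbf E[\kappa]\le\sqrt{RT\ln K/2}.$$

*Proof.* For the first bound it suffices to take $T=1$. Draw $\omega'$ and $\omega$ independently, and apply $\Psi_\tau$ with $\tau=d_{\omega'}(j)$. By (i), $\kappa\le|Z|$.

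Let $\Lambda=\sum_{t\le N(\omega')}\pi_{f_t(\omega')}$. Given the earlier probes, the lane $f_t$ is open with probability $\pi_{f_t}$, so $\mathbf E[\Lambda]=n-1$. By (ii), exactly $n-1+|Z|$ of the probed lanes are open in $\beta$. For $0<\theta\le1$, set
$$Y=\exp\big(\theta(n-1+|Z|)-(e^\theta-1)\Lambda\big)=\prod_{t\le N(\omega')}\exp\big(\theta\,\mathbf 1[f_t\in\beta]-(e^\theta-1)\pi_{f_t}\big).$$

Fix $\tau$, and regard the last product as a function of $(\alpha,\beta)\in\mathcal D_\tau\times\Omega$ through the inverse of $\Psi_\tau$. Fix $\alpha$ and draw $\beta$ from $\mu$. By (iii), the product reads distinct bits of $\beta$, each chosen on the basis of the earlier ones. Each factor has conditional expectation at most one, because $1+(e^\theta-1)\pi\le\exp((e^\theta-1)\pi)$. So the product has expectation at most one.

Since $\Psi_\tau$ preserves measure, it follows that $\mathbf E\big[Y\,\mathbf 1[d_{\omega'}(j)=\tau]\big]\le1$. Summing over $\tau$ gives $\mathbf E[Y]\le K$. By Jensen's inequality,
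$$\theta\,\mathbf E[|Z|]\le\ln K+(e^\theta-1-\theta)(n-1)\le\ln K+\theta^2n.$$
Taking $\theta=\sqrt{\ln K/n}$ proves the first bound.

For the second bound, draw $\omega^1,\dots,\omega^T,\omega$ independently and let $\tau_t=d_{\omega^t}(j)$. Put $\alpha^0=\omega$ and
$$(\alpha^t,\beta^t)=\Psi_{\tau_t}(\omega^t,\alpha^{t-1}),\qquad t=1,\dots,T.$$
The configurations $\alpha^t$ decrease. By (i), no shortcut relative to the $t$-th sample is open in $\alpha^t$. Therefore $\kappa\le|\omega|-|\alpha^T|$.

For fixed $\tau_1,\dots,\tau_T$, the map from $(\omega^1,\dots,\omega^T,\omega)$ to $(\beta^1,\dots,\beta^T,\alpha^T)$ is injective and preserves the product measure. Summing over the at most $K^T$ choices, we get $Pr[\alpha^T=\alpha]\le K^T\mu(\alpha)$ for every $\alpha$.

At most $R$ lanes have $\pi_f<1$. With $M=\mathbf E[|\omega|]$, Hoeffding's lemma gives, for all $\theta>0$,
$$\mathbf E\big[\exp(\theta(M-|\alpha^T|))\big]\le K^T\exp(\theta^2R/8).$$
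By Jensen's inequality, $\mathbf E[\kappa]\le T\ln K/\theta+\theta R/8$. Optimizing $\theta$ completes the proof. ∎

For shortcuts from a single vertex, we can afford many more samples. We use Talagrand's inequality [15, Section 4.1]. For an event $A$ in a finite product space, let
$$\rho(\ell,A)=\max_{a\ge0,\ \|a\|_2=1}\ \min_{\ell''\in A}\sum_{e:\,\ell(e)\ne\ell''(e)}a_e .$$
Then $Pr[A]\cdot Pr[\rho(\ell,A)\ge r]\le\exp(-r^2/4)$ for all $r\ge0$.

LEMMA 2.2. *Fix $x\ne j$ and $h\ge1$, and draw $\ell$ and at most $n^2$ samples independently. With probability at least $1-2n^{-4}$, there are no $k=\lceil40h\ln n\rceil$ arc-disjoint paths from $x$ to $j$ such that each has at most $h$ arcs and is a shortcut of $\ell$ relative to some sample.*

*Proof.* Let $X$ be the distance from $x$ to $j$ in a random instance. Let $q$ be its largest value, possibly $\infty$, with $Pr[X\ge q]\ge n^{-6}$. Then $Pr[X>q]<n^{-6}$. So with probability at least $1-n^{-4}$, all samples have $X\le q$. In that case the triangle inequality shows that every shortcut from $x$ has length less than $q$.

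Let $A=\{X\ge q\}$. Suppose that $\ell$ has $k$ arc-disjoint paths from $x$ to $j$, each with at most $h$ arcs and length less than $q$. Every instance in $A$ differs from $\ell$ on each of these paths. Taking $a$ uniform on their arcs gives $\rho(\ell,A)\ge\sqrt{k/h}$. This has probability at most $n^6\exp(-k/(4h))\le n^{-4}$. ∎

## 3 The algorithm

We return to integer lengths. Let $w(e)$ be the smallest possible value of $\ell(e)$. We are given these values, and a partition of the arcs into *steady* arcs, for which $Pr[\ell(e)=w(e)]\ge p$, and $O(n)$ *volatile* arcs, which are unrestricted.

Delete the arcs entering $s$. For every $v\ne s$, replace $\ell(s,v)$ by $\min(\ell(s,v),nU)$, adding the arc if it is missing, and declare this arc volatile. Finite distances do not change, and the vertices that were unreachable are now exactly those at distance $nU$.

To break ties, number the vertices $1,\dots,n$ and let $\epsilon_i=i/(n+1)$. For $j\ne s$, define
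$$c(i,j)=d(i)+\ell(i,j)+\epsilon_i,\qquad D(j)=\min_{i:\,(i,j)\in E}c(i,j).$$
Then $d(j)=\lfloor D(j)\rfloor$. The fractional part of $D(j)$ identifies the unique minimizer, which we call the *parent* of $j$. The parents form a shortest path tree.

The algorithm has an integer parameter $L\ge1$. Set
$$S=\lceil L^2/p\rceil,\qquad T=LS,$$
and assume that $S\le n$. The preprocessing is as follows.

- Draw $nL$ independent samples, and compute their labels $d^t$ and $D^t$.
- For all $x$ and all $j\ne s$, store the two tables
$$\phi(x,j)=\max_{t\le T}\big(D^t(j)-d^t(x)\big),\qquad \Phi(x,j)=\max_{t\le nL}\big(D^t(j)-d^t(x)\big).$$
- For every pair $x,i$, sort the steady arcs $(i,j)$ by $\phi(x,j)-w(i,j)$, and separately by $\Phi(x,j)-w(i,j)$.

This takes $\tilde O(n^3L)$ time and $O(n^3)$ space.

The shortest path tree of the new instance has to be divided into pieces while it is still growing. The next lemma does this.

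LEMMA 3.1. *Let a rooted tree grow to $n$ vertices by the insertion of leaves. In time $O(L)$ per insertion, we can give each new vertex $i$ a proper ancestor $a(i)$, its anchor, so that the tree paths $P_i$ from $a(i)$ to $i$ have the following properties.*

*(i) There are at most $1+n/L$ distinct anchors.*

*(ii) Each $P_i$ has at most $4L$ arcs.*

*(iii) Each tree arc lies on at most $C=O(L\log(2L))$ of the paths $P_i$.*

*Proof.* We maintain a set of marked vertices, initially the root alone. The components of the unmarked vertices are called *cells*. A new vertex is unmarked and has weight 1, and its anchor is its nearest marked ancestor. If its cell now has weight at least $4L$, we *split* the cell. We mark a weighted centroid, whose removal leaves components of at most half the weight, and we multiply the weights of the other vertices of the cell by $3/2$.

A cell always has weight less than $4L+1$, so it has at most $4L$ vertices. This gives (ii) and the time bound.

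A cell produced by a split has weight less than $3L+3/4$. Hence every cell receives at least $L$ insertions before it is split. Cells never merge, so there are at most $n/L$ splits, which gives (i).

A tree arc with head $y$ lies on $P_i$ only if $i$ is inserted into the cell containing $y$. The weight of $y$ shows that it survives at most $\log_{3/2}(4L+1)$ splits, and each of its cells receives at most $4L$ insertions. This gives (iii). ∎

Let $b(i)$ be the second vertex of $P_i$, which is a child of $a(i)$. If $i$ is the $r$-th vertex inserted with this value of $b(i)$, its *class* is $\lfloor\log_2r\rfloor$. We form three kinds of *bundles*. Each has a root and a table, and is created when it gets its first member.

- A *small* bundle consists of the vertices $i$ with the same $b(i)$ and the same class $k$. It has at most $2^k$ members. Its root is $b(i)$ and its table is $\phi$.
- For an anchor $x$ and a class $k$, consider the small bundles of class $k$ rooted at children of $x$. The first $S$ to be created are the members of an *early* bundle, with root $x$ and table $\phi$.
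- The remaining ones are the members of a *late* bundle, with root $x$ and table $\Phi$.

Thus each vertex $i\ne s$ has two bundles *above* it: its small bundle, and the early or late bundle containing that one. For a bundle $B$ with root $x$ and table $\phi_B$, let
$$\mathrm{key}(B,j)=d(x)+\phi_B(x,j).$$

The algorithm keeps a priority queue. Its basic operation is to *offer* a bundle or a vertex to a vertex $j$. If $j$ is settled, an offer does nothing. Otherwise, offering a bundle $B$ inserts the item $(B,j)$ with $\mathrm{key}(B,j)$. Offering a vertex $i$ reads $\ell(i,j)$ and inserts the item $(i,j)$ with key $c(i,j)$, provided that this arc exists.

Given a new instance:

- Settle $s$ and offer it to every vertex.
- While some vertex is unsettled, remove an item of minimum key, preferring vertex items in case of a tie. Discard it if its second entry is settled. Otherwise:
  - If it is a bundle item $(B,j)$, then $j$ *subscribes* to $B$. Every present member of $B$ is offered to $j$, and every future member will be offered to $j$ when it joins $B$.
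  - If it is a vertex item $(u,i)$, then:
    - Settle $i$ with parent $u$ and with $D(i)$ equal to the key. Find its anchor and its bundles. If this creates an early or late bundle, offer that bundle to every vertex.
    - Offer $i$ to the heads of all volatile arcs leaving $i$.
    - For each of the two bundles $B$ above $i$, offer $i$ to the head of every steady arc $(i,j)$ such that
$$d(i)+w(i,j)+\epsilon_i\le \mathrm{key}(B,j).\tag{1}$$

An arc satisfying (1) is *flagged* by $B$, whether or not its head is settled. The sorted lists enumerate the flagged arcs in constant time each. The running time is therefore $O(nL)$, plus $O(\log n)$ per offer.

LEMMA 3.2. *For every choice of samples and every instance, the algorithm finds the correct labels and parents. If $j$ subscribes to a bundle $B$ with root $x$, then*
$$D(j)-d(x)>\phi_B(x,j).$$

*Proof.* Assume that the vertices settled so far have correct labels. Let $(i,j)$ be an arc from a settled to an unsettled vertex. We claim that the queue contains either the item $(i,j)$ or a bundle item of key less than $c(i,j)$.

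If $i$ has been offered to $j$, the item is still present, since its removal would have settled $j$. Otherwise the arc is steady and not flagged, so both bundles $B$ above $i$ have $\mathrm{key}(B,j)<c(i,j)$. The early or late one was offered to $j$ when it was created. If that item has been removed, then $j$ subscribed, and the small bundle has been offered to $j$. The small bundle's item cannot have been removed, as $i$ would then have been offered to $j$. This proves the claim.

Let $j^*$ be an unsettled vertex with minimum $D$. Its parent is $s$ or has a smaller label, and so is settled. By the claim, the queue contains a vertex item of key $D(j^*)$, or a bundle item of smaller key.

Consider the next item removed, and suppose that its second entry $j$ is unsettled. If it is a vertex item $(u,j)$, then
$$c(u,j)\le D(j^*)\le D(j)\le c(u,j),$$
so $j$ gets its correct label and parent. If it is a bundle item $(B,j)$, the rule for ties gives $\mathrm{key}(B,j)<D(j^*)\le D(j)$, as required. ∎

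## 4 The upper bounds on the running time

It remains to count offers. We assume that $n$ is large. The source and the volatile arcs account for $O(n)$ offers. By Lemma 3.1(i), the creation of early and late bundles accounts for $O(n^2\log n/L)$. Every other offer is due to a subscription or a flagged arc.

LEMMA 4.1. *Subscriptions cause an expected $O(n^2\log n/L)$ offers.*

*Proof.* Fix $x$ and $j$. The small bundles rooted at $x$ have at most $C$ members in total, by Lemma 3.1(iii). The early bundles rooted at $x$ have $O(S\log n)$ members in total, and the late ones at most $n$.

The new instance and the samples are independent and identically distributed. So $D(j)-d(x)$ exceeds $\phi(x,j)$ with probability at most $1/(T+1)$, and exceeds $\Phi(x,j)$ with probability at most $1/(nL+1)$. By Lemma 3.2, the expected number of offers due to this pair is at most
$$\frac{C+O(S\log n)}{T}+\frac{n}{nL}=O\Big(\frac{\log n}{L}\Big).\qquad ∎$$

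To count flagged arcs, we apply Section 2 to each target $j\ne s$, after adding $\epsilon_i$ to the length of every arc $(i,j)$ entering $j$. With these modified lengths, the distance to $j$ is $D(j)$, which takes at most $K=n^2U$ values. The distance to a vertex $x\ne j$ with $d(x)\le d(j)$ is unchanged, since a shortest path to $x$ avoids $j$.

Consequently, a path $P$ from $x$ to $j$ with last arc $(i,j)$ is a shortcut relative to the $t$-th sample whenever
$$\ell(P)+\epsilon_i<D^t(j)-d^t(x),\tag{2}$$
because (2) implies $d^t(x)\le d^t(j)$. Let $\kappa_j$ be the quantity in Theorem 2.1 for these modified lengths and the first $T$ samples. Put $\bar\kappa=\max_j\mathbf E[\kappa_j]$.

LEMMA 4.2. *The expected number of flagged arcs is*
$$\tilde O\Big(\frac{n^2}{L}+\frac np\,(T+L\bar\kappa)\Big).$$

*Proof.* There are $O(nL)$ pairs $(i,j)$ with $j$ on $P_i$, and we may ignore them. Call a flagged arc $(i,j)$ with $j\notin P_i$ a *hit* if $\ell(i,j)=w(i,j)$.

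The path $P_i$ and the flagged arcs leaving $i$ are determined when $i$ is settled, before any arc leaving $i$ is read. So, conditioned on being flagged and on $j\notin P_i$, the arc is a hit with probability at least $p$. It suffices to bound the expected number of hits and divide by $p$.

Fix $j$, and let $(i,j)$ be a hit flagged by a bundle $B$ with root $x$. Let $P$ follow $P_i$ from $x$ to $i$ and then take the arc $(i,j)$. This is a path of length $d(i)-d(x)+w(i,j)$, so (1) says that
$$\ell(P)+\epsilon_i\le\phi_B(x,j)=D^t(j)-d^t(x)$$
for some sample $t$. If equality holds, the fractional parts show that $i$ is the parent of $j$ in that sample. Otherwise $P$ is a shortcut, by (2).

First consider all small and early bundles together. Here $t\le T$, so at most $T$ hits entering $j$ give equality. The paths of the other hits are met by a set of $\kappa_j$ arcs. An arc entering $j$ accounts for at most one of these hits. Any other arc accounts for at most $C$, by Lemma 3.1(iii). These bundles therefore flag at most $T+C\kappa_j$ hits entering $j$.

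Next consider the late bundles. Apply Lemma 2.2 to every $x\ne j$, with $h=4L+1$ and all $nL\le n^2$ samples, and put $\nu=\lceil40h\ln n\rceil$. Its conclusion fails for some $x$ with probability at most $2n^{-3}$. This adds $o(1)$ to the expected number of hits entering $j$, so assume that it holds for all $x$.

Let $B$ be a late bundle of class $k$ with root $x$. At most one of its hits entering $j$ gives equality, since the fractional part of $\Phi(x,j)$ determines $i$. Hits from different small bundles in $B$ have arc-disjoint paths, because these pass through different children of $x$. Hence the other hits come from fewer than $\nu$ small bundles, and $B$ flags at most $1+2^k\nu$ hits entering $j$.

The existence of $B$ implies that at least $S2^k$ vertices have anchor $x$. So there are at most $n/(S2^k)$ late bundles of class $k$. The number of hits entering $j$ that late bundles flag is at most
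$$\sum_{0\le k\le\log_2n}\frac{n}{S2^k}\,(1+2^k\nu)=O\Big(\frac{nL\log^2n}{S}\Big)=O\Big(\frac{pn\log^2n}{L}\Big).$$
Summing over $j$ and dividing by $p$ proves the lemma. ∎

A flagged arc causes at most two offers. Altogether, the expected running time is
$$\tilde O\Big(\frac{n^2}{L}+\frac np\,(T+L\bar\kappa)\Big).\tag{3}$$

THEOREM 4.1. *Let $G$ be a directed graph on $n$ vertices with positive integer lengths at most $n^{O(1)}$. Let $W$ contain the source $s$, and every other vertex $v$ independently with an arbitrary probability $p_v$. After polynomial-time preprocessing with samples of $W$, the exact distances from $s$ in $G[W]$ and a shortest path tree can be computed in expected time $\tilde O(n^{13/7})$. The answer is always correct.*

*Proof.* Split each vertex $v$ into $v^-$ and $v^+$. Join them by a volatile arc of length 1 if $v\in W$, and $\infty$ otherwise. Replace each arc $(u,v)$ of length $w$ by an arc $(u^+,v^-)$ of length $2w-1$. The distance from $s^+$ to $v^+$ is twice the distance from $s$ to $v$ in $G[W]$.

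The steady arcs have constant length, so we take $p=1$, $S=L^2$ and $T=L^3$. At most $n$ arcs are random, and each takes two values. The second bound of Theorem 2.1 gives $\bar\kappa=\tilde O(\sqrt{nL^3})$. Thus (3) becomes
$$\tilde O\big(n^2/L+nL^3+n^{3/2}L^{5/2}\big),$$
and we choose $L=\lceil n^{1/7}\rceil$. ∎

THEOREM 4.2. *Let the arcs of a directed graph on $n$ vertices have independent random lengths in $\{1,\dots,U\}\cup\{\infty\}$, where $U=n^{O(1)}$, and suppose that each length can be read in constant time. Suppose that every arc outside a given set of size $O(n)$ takes its known smallest value with probability at least $p$. After polynomial-time preprocessing with samples, the exact distances from $s$ and a shortest path tree can be computed in expected time $\tilde O(n^{19/10}p^{-2/5})$. The answer is always correct.*

*Proof.* If $p<n^{-1/4}$, Dijkstra's algorithm meets the bound. Otherwise let $L=\lceil n^{1/10}p^{2/5}\rceil$, so that $S=O(n^{1/4})$ and $T=O(L^3/p)$. The first bound of Theorem 2.1 gives $\bar\kappa=\tilde O(T\sqrt n)$, and (3) becomes
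$$\tilde O\big(n^2/L+n^{3/2}L^4/p^2\big)=\tilde O(n^{19/10}p^{-2/5}).\qquad ∎$$

By Markov's inequality, one draw of the samples gives these bounds in expectation over the new instance alone, up to a constant factor, with probability $0.99$. The same samples can then serve all later instances.

COROLLARY 4.1. *Theorems 4.1 and 4.2 also hold for undirected graphs.*

*Proof.* Replace each edge by two opposite arcs. For Theorem 4.1 nothing more is needed. In Theorem 4.2 the two arcs have the same random length, but we may draw the samples as if they were independent, by taking the two directions from two independent instances. Lemma 3.2 still gives correctness.

The algorithm reads $\ell(i,j)$ only when $i$ is settled and $j$ is not, so it never reads both directions of an edge. Its execution therefore has the same distribution as with independent arcs. ∎

## 5 Lower bounds

We first show that these results cannot be obtained from covering sets, even for reachability.

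LEMMA 5.1. *For infinitely many $n$, there is a directed graph on $n$ vertices with the following property. Keep each vertex other than $s$, or alternatively each arc, independently with probability $1/2$. If the surviving arcs of a fixed set $Q$ preserve reachability from $s$ with probability at least $5/6$, then $|Q|=\Omega(n^2/\log n)$.*

*Proof.* Let $h\ge3$ and $k=2^h$. Take $k$ directed paths of $h$ arcs that start at $s$ and are otherwise disjoint. Join the end of every path to each of $kh$ sinks. Then $n=2kh+1$.

With probability $(1-1/k)^{k-1}\ge1/e$, exactly one path survives, and this path is uniformly distributed. Suppose that $|Q|<k^2h/4$. Then for at least half of the paths, $Q$ omits at least $kh/2$ arcs from the end of the path to the sinks. If such a path is the only survivor and one omitted arc survives, then $Q$ fails. This has probability at least $(1-2^{-kh/2})/(2e)>1/6$. ∎

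Next, the preprocessing has to depend on the distribution. The OMv conjecture [9] states the following for every $\varepsilon>0$. No randomized algorithm can preprocess a Boolean $N\times N$ matrix $A$ in polynomial time, and then compute $N$ Boolean products $Av$ online, in total time $O(N^{3-\varepsilon})$ and with error probability at most $1/3$.

LEMMA 5.2. *Let $\varepsilon>0$. Suppose that, after polynomial preprocessing of $G$ and $s$ alone, the vertices reachable from $s$ in $G[W]$ can be found in expected time $O(n^{2-\varepsilon})$ whenever the other vertices survive independently with probabilities in $\{1/3,2/3\}$. Then the OMv conjecture is false.*

*Proof.* Given $A$, let $r=\lceil3\log_2N\rceil$, and let $a$ be the least integer with $(4/3)^a\ge4\ln N$. A *chain* has $2^a$ layers of $a$ vertices, with all arcs from each layer to the next and from $s$ to the first layer. Create $r$ chains for each column $i$, and $r$ sinks for each row $j$. If $A_{ji}=1$, join the last layers of the chains of $i$ to the sinks of $j$. The graph has $\tilde O(N)$ vertices.

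Given $v$, keep each vertex in the chains of $i$ with probability $2/3$ if $v_i=1$, and $1/3$ otherwise. Keep each sink with probability $2/3$. A chain can be traversed exactly when none of its layers is empty.

If $v_i=1$, a chain is blocked with probability at most $(2/3)^a\le1/2$, so all $r$ chains are blocked with probability at most $N^{-3}$. If $v_i=0$, a chain can be traversed with probability
$$\big(1-(2/3)^a\big)^{2^a}\le\exp\big(-(4/3)^a\big)\le N^{-4}.$$
A row loses all its sinks with probability at most $N^{-3}$.

Hence, with probability $1-O(N^{-2})$, the rows with a reachable sink are exactly the nonzero entries of $Av$. The $N$ products take expected time $\tilde O(N^{3-\varepsilon}+N^2)$. Stopping at ten times this bound gives error probability at most $1/10+o(1)$. ∎

Finally, some dependence on $p$ in Theorem 4.2 is unavoidable. Join $s$ by arcs that never fail to about half of the vertices. Join these to each of the remaining vertices by arcs that survive with probability $1/n$. A constant fraction of the vertices is then unreachable in expectation. An algorithm that is always correct must read every arc entering them, which takes expected time $\Omega(n^2)$.
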